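# SHARP WORST-CASE CONVERGENCE RATE OF THE CQ METHOD FOR LOW-RANK MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the CQ method, with unit step and the exact nuclear norm radius, recovers a $\mu$-incoherent $n\times n$ matrix of rank $r$. The entries are observed without noise, independently with probability $p$, where $C\mu r\log^2 n/n\leqslant p\leqslant 1/4$. With high probability the method converges linearly with factor $1-cp^2/r$. Our main result is that this slow rate is attained from the standard starting point $0$. If one row exceeds all other rows and columns in norm by a suitable power of $r\log n$, then, under mild further restrictions on $p$ and the condition number, the factor is $1-(1+o(1))p^2/r$. In particular, some rank-one matrices of polylogarithmic incoherence are determined by $n^{1+o(1)}$ entries, yet require $n^{2-o(1)}$ iterations. For all matrices, we also bound the error by a multiple of $k^{-1/2}$ for $k$ between about $r/p$ and $r/p^2$. For fixed rank and power-law row and column norms, we determine the error in this range up to logarithmic factors.

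**Key words:** *split feasibility, CQ method, linear regularity, matrix completion, iteration complexity*

**2020 Mathematical Subject Classification:** *47H09, 90C25, 15A83*

## 1. Introduction

The CQ method of Byrne [2] seeks a point of a closed convex set whose image under a linear map lies in a second such set. Low-rank matrix completion is a problem of this type. Let $M\in\mathbb R^{n\times n}$ have rank $r\geqslant1$. Let $\Omega$ contain each position independently with probability $p$, and let $P=P_\Omega$ set the entries outside $\Omega$ to zero. With $\|\cdot\|_*$ denoting the nuclear norm and $\tau=\|M\|_*$, the task is to find

$$X\in\mathcal C:=\{X:\|X\|_*\leqslant\tau\}\quad\text{such that}\quad PX=PM. \tag{1}$$

The CQ method for (1) is

$$X_{k+1}=P_{\mathcal C}\big(X_k-P(X_k-M)\big). \tag{2}$$

It is also the projected gradient method with unit step, and the method of alternating projections between $\mathcal C$ and $\mathcal D:=\{X:PX=PM\}$.

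Cegielski, Reich and Zalas [6] derived linear convergence of CQ methods from linear regularity. Gautam and Vineet [10] considered such methods for the generalized averaged nonexpansive operators of Lin and Xu [13] and proposed them for large-scale matrix completion. They obtain linear convergence when some completion lies in the interior of the ball. The solution is then not unique, and the dependence of the rate on the size of the problem is left open.

Much more is known about the convex problem than about the iteration. Exact recovery was established in [4], [11], [7], and the optimal order of the sample size is given in [16]. The stability bound of Candès and Plan [3] implies a convergence factor $1-cp/n$ for (2). Agarwal, Negahban and Wainwright [1] proved fast convergence of projected gradients, with an added entrywise constraint and only down to a positive tolerance. Krahmer and Stöger [12] found, for sampling with replacement, feasible directions of which only a fraction $O(p^2/r)$ of the squared norm is observed.

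Such directions need not be visited by an algorithm. For nonconvex methods, the iterates are known to avoid badly sampled directions [8], [14]. The same behavior for (2) would give a factor $1-cp$.

We show that this fails. Write $M=U\Sigma V^T$ for the compact singular value decomposition, and let $\varrho=\mu r/n$ be the largest squared norm of a row of $U$ or $V$. Throughout, $n\geqslant2$ and

$$C_0\,\varrho\log^2n\leqslant p\leqslant 1/4, \tag{3}$$

where $C_0$ is a large absolute constant. Let $a_1\geqslant\dots\geqslant a_{2n}$ be the norms of the rows and columns of $M$, and put $L=r\log^4n$. Suppose that $p/(\varrho\log^2n)\to\infty$, that $p$ and $a_2/a_1$ are $o(L^{-3})$, and that $M$ has condition number at most $1/p$. We prove that, with high probability, the method started from $X_0=0$ needs

$$(1+o(1))\,\frac r{p^2}\,\log\frac1\varepsilon$$

iterations to reach Frobenius error $\varepsilon a_1$, uniformly in $0<\varepsilon\leqslant1/2$ (Theorem 3). The rate, including its constant, is the slowest possible for any matrix and any starting point in $\mathcal C$ (Theorem 1).

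This follows from a description of the iteration that requires only (3) (Theorem 2). Up to powers of $r\log n$, the error after $r/(p^2m)$ steps, $m\leqslant1/p$, is at most the combined norm of the $m$ heaviest rows and columns. Any row or column much heavier than their average has not yet been learned. The reason is that the observed entries of a row of norm $a$ can be fitted by a spurious term of nuclear norm only $\sqrt p\,a$, which the projection removes very slowly.

Section 2 collects the preliminaries, and Section 3 computes the modulus of linear regularity of (1). Section 4 shows that regularity improves greatly when a few rows and columns are discarded. Section 5 analyzes the iteration from zero. Section 6 derives the exact rate and treats power-law matrices.

## 2. Preliminaries

In this section we fix the notation and record the basic properties of the iteration and of the sampling operator.

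The Frobenius, spectral and maximum-entry norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$. The letters $C,c$ denote positive absolute constants that may change from line to line. We put

$$P^\perp=I-P,\quad H_k=X_k-M,\quad \ell=\log n,\quad L=r\ell^4,\quad N=r\ell^2/p^2 .$$

Since $\varrho\geqslant r/n$, condition (3) implies that $n$ is large, $1/p\leqslant n$ and $N\leqslant n^2$.

**Definition 1.** *A line of a matrix is a row or a column. We write $A[\nu]$ for line $\nu$ of $A$, numbering the lines so that $a_\nu=\|M[\nu]\|$. Let $\omega_m(A)$ be the sum of the $m$ largest numbers $\|A[\nu]\|^2$ (of all of them if $m>2n$). Put $\|A\|_{\infty,2}=\omega_1(A)^{1/2}$ and $\bar a_m=(\omega_m(M)/m)^{1/2}$.*

The function $\omega_m^{1/2}$ is a norm, $\omega_m(A)\leqslant2\|A\|^2$, and $\bar a_m$ is nonincreasing in $m$.

### 2.1. The CQ step and Fejér monotonicity

The projection $P_{\mathcal C}$ replaces each singular value $\sigma$ by $\max(\sigma-\lambda,0)$, where $\lambda\geqslant0$ is the least threshold for which the result lies in $\mathcal C$. If $\lambda_k$ is the threshold used in (2), then

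$$P^\perp X_k+PM=X_{k+1}+G_k,\qquad \|G_k\|_{\rm op}\leqslant\lambda_k,\qquad\langle G_k,X_{k+1}\rangle=\lambda_k\tau. \tag{4}$$

Thresholding amounts to multiplication by a contraction, which can be placed on either side. Hence $P_{\mathcal C}$ does not increase the norm of any line.

**Lemma 1.** *For every matrix $Y$,*

$$\|X_{k+1}-Y\|^2+\|PH_{k+1}\|^2+2\lambda_k(\tau-\|Y\|_*)\leqslant\|P^\perp(X_k-Y)\|^2+\|P(Y-M)\|^2. \tag{5}$$

**Proof.** Put $D_k=X_k-Y$. By (4), $D_{k+1}+G_k=P^\perp D_k+P(M-Y)$. Take the inner product with $2D_{k+1}$ and use

$$\begin{aligned}
\langle G_k,D_{k+1}\rangle&\geqslant\lambda_k(\tau-\|Y\|_*),\\
2\langle P^\perp D_k,D_{k+1}\rangle&\leqslant\|P^\perp D_k\|^2+\|P^\perp D_{k+1}\|^2,\\
2\langle P(M-Y),D_{k+1}\rangle&=\|P(Y-M)\|^2+\|PD_{k+1}\|^2-\|PH_{k+1}\|^2. \qquad\square
\end{aligned}$$

We always take $X_0\in\mathcal C$. The choices $Y=M$ and $Y=X_k$ give

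$$\|H_{k+1}\|^2+\|PH_{k+1}\|^2\leqslant\|H_k\|^2-\|PH_k\|^2,\qquad\|PH_{k+1}\|\leqslant\|PH_k\|. \tag{6}$$

### 2.2. Random sampling

Let $E=UV^T$, and let $T$ be the space of matrices $A_1V^T+UA_2^T$. The form of the subdifferential of the nuclear norm [4] gives

$$\langle E,X\rangle+\|P_{T^\perp}X\|_*\leqslant\|X\|_*\quad\text{for all }X. \tag{7}$$

Part (i) of the next lemma is [4, Theorem 4.1]. Parts (ii) and (iii) are taken from [7, Section 5].

**Lemma 2.** *Let $\Omega'$ contain each position independently with probability $q\geqslant C\varrho\ell$. Put $\mathcal R=q^{-1}P_{\Omega'}-I$, and fix a matrix $W$. With probability at least $1-n^{-5}$:*

- *(i) $\|P_T\mathcal RA\|\leqslant C\sqrt{\varrho\ell/q}\,\|A\|$ for all $A\in T$;*
- *(ii) $\|\mathcal RW\|_{\rm op}\leqslant C\big((\ell/q)\|W\|_\infty+\sqrt{\ell/q}\,\|W\|_{\infty,2}\big)$;*
- *(iii) if $W\in T$, then $\|P_T\mathcal RW\|_\infty\leqslant\frac12\|W\|_\infty$ and $\|P_T\mathcal RW\|_{\infty,2}\leqslant\frac12\varrho^{-1/2}\|W\|_\infty+\frac12\|W\|_{\infty,2}$.*

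Put $\delta=C_1(\varrho\ell^2/p)^{1/3}$ with a large absolute constant $C_1$, and take $C_0$ so large that $\delta\leqslant1/100$. By (i),

$$(1-\delta)p\|A\|^2\leqslant\|PA\|^2\leqslant(1+\delta)p\|A\|^2,\qquad A\in T. \tag{8}$$

The matrix that retains a single line of $M$ lies in $T$. Hence $b_\nu:=\|(PM)[\nu]\|$ satisfies $b_\nu^2\leqslant(1+\delta)pa_\nu^2$.

Let $M^{(m)}$ be $M$ with lines $1,\dots,m$ replaced by zeros. Its lines have norm at most $\bar a_m$. Since $M=MVV^T$, its entries are bounded by $\sqrt\varrho\,\bar a_m$. So (ii) gives

$$\|(P-pI)M^{(m)}\|_{\rm op}\leqslant C\sqrt{p\ell}\,\bar a_m,\qquad1\leqslant m\leqslant n. \tag{9}$$

We also need a dual certificate of nearly minimal norm. It comes from the golfing scheme of Gross [11], in the form of [7], with almost all samples placed in the first batch.

**Lemma 3.** *With probability at least $1-n^{-4}$, there is a matrix $\Psi=P\Psi$ such that*

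$$\|\Psi\|\leqslant(1+3\delta)\sqrt{r/p},\qquad\|P_T\Psi-E\|\leqslant\delta\sqrt p,\qquad\|P_{T^\perp}\Psi\|_{\rm op}\leqslant\delta.$$

**Proof.** Let $J=\lceil\ell\rceil$. Realize $\Omega$ as a union of independent Bernoulli sets $\Omega_0,\dots,\Omega_J$ with probabilities $q_0=(1-\delta)p$ and $q_1=\dots=q_J$. Since $\sum q_j\geqslant p$, every $q_j$ is at least $\delta p/(2\ell)$. Thus $\varrho\ell/q_j\leqslant2\delta^2/C_1^3$. Define

$$W_0=E,\qquad\Psi_j=q_j^{-1}P_{\Omega_j}W_j,\qquad W_{j+1}=W_j-P_T\Psi_j=-P_T\mathcal R_jW_j,$$

and $\Psi=\sum_{j=0}^J\Psi_j$. As $W_j$ is independent of $\Omega_j$, Lemma 2 applies at each step.

By (i), $\|W_j\|\leqslant2^{-j}\sqrt r$, and so $\|P_T\Psi-E\|=\|W_{J+1}\|\leqslant\sqrt{r/n}\leqslant\sqrt\varrho\leqslant\delta\sqrt p$.

By (iii) and induction, $\|W_j\|_\infty\leqslant2^{-j}\varrho$ and $\|W_j\|_{\infty,2}\leqslant(j+1)2^{-j}\sqrt\varrho$. Then (ii) gives $\|P_{T^\perp}\Psi\|_{\rm op}\leqslant\sum_j\|\mathcal R_jW_j\|_{\rm op}\leqslant\delta$.

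Finally, (i) gives $\|\Psi_j\|^2\leqslant(1+\delta)\|W_j\|^2/q_j$, and also $\|W_j\|\leqslant C2^{-j}\sqrt{\varrho\ell r/p}$ for $j\geqslant1$. Hence $\|\Psi_0\|\leqslant(1+2\delta)\sqrt{r/p}$ and $\sum_{j\geqslant1}\|\Psi_j\|\leqslant\delta\sqrt{r/p}$. $\square$

Estimates (8) and (9), Lemma 3, and Propositions 1 and 2 below hold together with probability at least $1-n^{-2}$. All our theorems are deterministic consequences of this event.

## 3. The modulus of linear regularity

In this section we find the worst-case rate of (2). We then show that an orbit which has become slow stays slow. Put

$$\kappa=\inf\Big\{\frac{\|P(X-M)\|^2}{\|X-M\|^2}:X\in\mathcal C,\ X\neq M\Big\}.$$

Since $\|P(X-M)\|=d(X,\mathcal D)$, the number $\kappa^{-1/2}$, when finite, is the best modulus of linear regularity of $\{\mathcal C,\mathcal D\}$ over $\mathcal C$. The lower bound below is the usual certificate argument with the constants tracked. The order of the upper bound is due to Krahmer and Stöger [12], and our test point is a version of theirs.

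**Theorem 1.** *Under (3), the following hold with probability at least $1-n^{-2}$:*

- *(i) $\kappa\geqslant cp^2/r$, and $\|H_k\|\leqslant e^{-\kappa k}\|H_0\|$ for every $X_0\in\mathcal C$.*
- *(ii) If $p\to0$ and $p/(\varrho\ell^2)\to\infty$, then $\kappa=(1+o(1))p^2/r$.*

**Proof.** (i) Let $X\in\mathcal C$, $H=X-M$ and $s=-\langle E,H\rangle$. By (7), $\|P_{T^\perp}H\|_*\leqslant s$. By (8), $\sqrt{(1-\delta)p}\,\|P_TH\|\leqslant\|PH\|+s$. Lemma 3 now gives

$$\begin{aligned}
s&=-\langle\Psi,PH\rangle+\langle P_T\Psi-E,P_TH\rangle+\langle P_{T^\perp}\Psi,P_{T^\perp}H\rangle\\
&\leqslant(1+3\delta)\sqrt{r/p}\,\|PH\|+2\delta\|PH\|+3\delta s.
\end{aligned}$$

Therefore

$$\|P_{T^\perp}H\|_*\leqslant s\leqslant(1+9\delta)\sqrt{r/p}\,\|PH\|, \tag{10}$$

and

$$\|H\|\leqslant\|P_TH\|+s\leqslant(1+C\delta+C\sqrt p)\,\frac{\sqrt r}p\,\|PH\|.$$

This proves the lower bounds on $\kappa$ in both parts. By (6), $(1+\kappa)\|H_{k+1}\|^2\leqslant(1-\kappa)\|H_k\|^2$, and $(1-\kappa)/(1+\kappa)\leqslant e^{-2\kappa}$.

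(ii) After transposing if necessary, line $1$ is a row, say row $i$. Put $F=e_ie_i^TM$ and $M_t=M-tF=(I-te_ie_i^T)M$ for $0<t\leqslant1$. Then $\|M_t\|_*\leqslant\tau$ and $\sigma_r(M_t)\geqslant\sqrt{1-\varrho}\,\sigma_r(M)$. So $M_t$ has the same row space as $M$. Replacing its nonzero singular values by $1$ gives a matrix $E_t\in T$ with $\|E_t\|^2=r$. Define

$$Y_t=M_t-\frac{tb_1}rE_t+tPF.$$

Suppose that $2t\sqrt p\,a_1\leqslant\sigma_r(M)$. Then $tb_1/r\leqslant\sigma_r(M_t)$, so the second term lowers the nuclear norm by $tb_1=\|tPF\|_*$. Also $P(Y_t-M)=-(tb_1/r)PE_t$. Hence

$$Y_t\in\mathcal C,\qquad\|Y_t-M_t\|\leqslant3t\sqrt p\,a_1,\qquad\|P(Y_t-M)\|^2\leqslant(1+\delta)^2\,\frac{p^2}r\,t^2a_1^2. \tag{11}$$

Since $\|M_t-M\|=ta_1$, any small $t$ gives $\kappa\leqslant(1+o(1))p^2/r$. $\square$

The next lemma is a discrete counterpart of the decrease of the Rayleigh quotient along a gradient flow. Put $R_k=\|PH_k\|^2/\|H_k\|^2$.

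**Lemma 4.** *Suppose that $\kappa>0$, $H_j\neq0$ and $R_j<1$. Then, for all $k\geqslant j$,*

$$\|H_k\|\geqslant\sqrt{\kappa/R_j}\,(1-R_j)^{k-j}\|H_j\|.$$

**Proof.** Assume that $H_k\neq0$ and $R_k<1$. Put $A=P^\perp H_k$ and $B=H_{k+1}$, so that $B$ is the projection of $A$ onto $\mathcal C-M$. This set contains $(1-R_k)H_k$, whence

$$\|A-B\|\leqslant\|A-(1-R_k)H_k\|=\sqrt{R_k}\,\|A\|.$$

Thus $B\neq0$, and $PB\neq0$ because $\kappa>0$. Computing the area of the triangle with vertices $0,A,B$ in two ways, and using $PA=0$, we get

$$\|A\|\,\|PB\|\leqslant\|A\|\,d(B,\mathbb RA)\leqslant\|B\|\,\|A-B\|.$$

The two displays give $R_{k+1}\leqslant R_k$.

The projection inequality $\langle A-B,H_k-B\rangle\leqslant0$ reads $\|A-B\|^2\leqslant\langle PB,PH_k\rangle$. Substituting it in the square of the second display yields $\|A\|^2\|PB\|\leqslant\|B\|^2\|PH_k\|$, that is,

$$\frac{\|H_{k+1}\|}{\sqrt{R_{k+1}}}\geqslant(1-R_k)\frac{\|H_k\|}{\sqrt{R_k}}.$$

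Iterate from $j$ and use $\kappa\leqslant R_k\leqslant R_j$. $\square$

## 4. Regularity up to a few lines

In this section we show that the poor regularity found above is carried by a few lines.

The restricted strong convexity of Negahban and Wainwright [15] requires a bound on the entries, which we do not have for the iterates. Proposition 1 needs no such bound. Its proof uses the PAC-Bayesian change of measure (see [5]), and its form resembles the fast max-norm bounds of Foygel and Srebro [9].

**Proposition 1.** *With probability at least $1-2n^{-3}$, the following holds for every matrix $A$ and every integer $m\geqslant1$. One can replace at most $m$ lines of $A$ by zeros so that the resulting matrix $A'$ satisfies*

$$\big|\|PA'\|^2-p\|A'\|^2\big|\leqslant\frac p4\|A'\|^2+\frac{C\ell^2}m\|A\|_*^2. \tag{12}$$

**Proof.** We first define the event. Put $\theta=1/100$. For $t\in[1/n,1]$, let $d_t=\lceil C_2\ell/t^2\rceil$, where $C_2$ is a large constant. To a sample $\xi=(g^{(u)},h^{(u)})_{u\leqslant d_t}$ of vectors in $\mathbb R^n\times\mathbb R^n$ associate the set

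$$S_t(\xi)=\Big\{(i,j):\Big|\frac1{d_t}\sum_{u}g^{(u)}_ih^{(u)}_j\Big|>t\Big\}.$$

Let $\pi_t$ be the standard Gaussian law of $\xi$. For $s=\pm\theta$, put

$$\Xi_s(t)=\int\exp\big(s|S_t\cap\Omega|-p(e^s-1)|S_t|\big)\,d\pi_t.$$

For fixed $\xi$, the integrand has expectation at most $1$ over $\Omega$. By Markov's inequality, with probability at least $1-2n^{-3}$, we have $\int_{1/n}^1\Xi_s(t)\,2t\,dt\leqslant n^3$ for both signs. Jensen's inequality then gives

$$\int_{1/n}^1\log(1+\Xi_s(t))\,2t\,dt\leqslant4\ell. \tag{13}$$

This event does not depend on $A$ or $m$.

Now let $A\neq0$, scaled so that $2\|A\|_*=m$. The matrix

$$\begin{pmatrix}(AA^T)^{1/2}&A\\A^T&(A^TA)^{1/2}\end{pmatrix}$$

is positive semidefinite with trace $m$, so at most $m$ of its diagonal entries exceed $1$. Replace the corresponding rows and columns by zeros. The result $\Gamma$ is positive semidefinite, with diagonal at most $1$ and trace at most $m$. Let $A'$ be its upper right block. Then $|A'_{ij}|\leqslant1$.

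Let $\pi'_t$ be the law of $d_t$ independent centered Gaussian vectors with covariance $I+\Gamma$. Its relative entropy with respect to $\pi_t$ is

$$\tfrac12d_t\big(\operatorname{tr}\Gamma-\log\det(I+\Gamma)\big)\leqslant\tfrac12d_tm.$$

The Donsker–Varadhan inequality therefore gives

$$\int\big(s|S_t\cap\Omega|-p(e^s-1)|S_t|\big)\,d\pi'_t\leqslant\tfrac12d_tm+\log\Xi_s(t).$$

Put $w_{ij}=\int_{1/n}^1\pi'_t\{(i,j)\in S_t\}\,2t\,dt$. Integrate the last inequality against $2t\,dt$ for both signs. By (13) and $|e^s-1-s|\leqslant s^2$, we obtain

$$\Big|\sum_{(i,j)\in\Omega}w_{ij}-p\sum_{i,j}w_{ij}\Big|\leqslant\theta p\sum_{i,j}w_{ij}+Cm\ell^2. \tag{14}$$

Under $\pi'_t$, the variable $g_i^{(u)}h_j^{(u)}$ has mean $A'_{ij}$ and is a product of two centered Gaussians of variance at most $2$. By Bernstein's inequality, its average over $u$ deviates from $A'_{ij}$ by $\theta t$ or more with probability at most $n^{-2}$. So $\pi'_t\{(i,j)\in S_t\}$ is at least $1-n^{-2}$ for $t\leqslant|A'_{ij}|/(1+\theta)$, and at most $n^{-2}$ for $t\geqslant|A'_{ij}|/(1-\theta)$. Consequently,

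$$|w_{ij}-(A'_{ij})^2|\leqslant3\theta(A'_{ij})^2+2n^{-2}.$$

Substituting in (14) proves (12), since $m=4\|A\|_*^2/m$. $\square$

In the next result only the component orthogonal to $T$ is measured in the nuclear norm.

**Proposition 2.** *With probability at least $1-3n^{-3}$, every matrix $H$ and every integer $1\leqslant m\leqslant1/p$ satisfy*

$$\|H\|^2\leqslant C\Big(\frac1p\|PH\|^2+\frac{\ell^2}{pm}\|P_{T^\perp}H\|_*^2+\omega_m(H)\Big). \tag{15}$$

**Proof.** Given $m\leqslant1/p$ columns, call a row *crowded* if it has more than $10\ell$ observed entries in them. Rows are crowded independently, each with probability at most $e^{-10\ell}(1+p(e-1))^m\leqslant n^{-9}$. Except with probability $\sum_mn^{2m}n^{-9m}\leqslant2n^{-7}$, every such set of $m$ columns therefore has at most $m$ crowded rows. We assume this, the transposed statement, (8) and Proposition 1.

Let $A=P_TH$ and $Z=P_{T^\perp}H$. Let a prime denote the deletion of the lines that Proposition 1 provides for $Z$. As $p\leqslant1/m$, (12) gives $\|PZ'\|^2\leqslant C\ell^2\|Z\|_*^2/m$. Hence

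$$\|PA'\|^2\leqslant2\|PH\|^2+C\ell^2\|Z\|_*^2/m. \tag{16}$$

Write $A=A_1V^T+UA_2^T$ with $A_1=AV$ and $A_2=(I-VV^T)A^TU$. Both factors have norm at most $\|A\|$. Moreover, $\|e_i^TA_1\|\leqslant\|e_i^TA\|$ and $\|e_j^TA_2\|\leqslant\|Ae_j\|+\sqrt\varrho\,\|A\|$. So any $m$ rows of either factor have total squared norm at most

$$\Delta=2\omega_m(A)+2m\varrho\|A\|^2.$$

Consider the squared norm of the part of $P(A_1V^T)$ lying in the deleted lines. By (8), the deleted rows and the rows crowded for the deleted columns contribute at most $4p\Delta$. Any other row $i$ contributes at most $10\ell\varrho\|e_i^TA_1\|^2$. The same argument applies to $UA_2^T$. Since $pm\leqslant1$, we conclude that

$$\|P(A-A')\|^2\leqslant Cp\,\omega_m(A)+C\ell\varrho\|A\|^2.$$

By (8) and (3),

$$\|PA'\|^2=\|PA\|^2-\|P(A-A')\|^2\geqslant\frac p2\|A\|^2-Cp\,\omega_m(A).$$

Combine this with (16), $\omega_m(A)\leqslant2\omega_m(H)+4\|Z\|^2$ and $\|Z\|^2\leqslant\|Z\|_*^2/(pm)$. $\square$

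For $H\in\mathcal C-M$, inequalities (10) and (15) give

$$\|H\|^2\leqslant C\Big(\frac Nm\|PH\|^2+\omega_m(H)\Big),\qquad1\leqslant m\leqslant1/p. \tag{17}$$

## 5. The CQ method started from zero

In this section and the next, $X_0=0$. We follow the accumulated threshold

$$\Lambda_k=\sqrt p\,\sum_{j<k}\lambda_j.$$

The key observation is that a line cannot be learned until $\Lambda_k$ is comparable to its norm.

**Lemma 5.** *For every line $\nu$ and every $k$,*

$$\|X_k[\nu]\|^2\leqslant2pk\,a_\nu^2\qquad\text{and}\qquad\|X_k[\nu]\|^2\leqslant2pa_\nu^2+3a_\nu\Lambda_k. \tag{18}$$

**Proof.** Since $P_{\mathcal C}$ does not increase the norms of lines,

$$\|X_{k+1}[\nu]\|^2\leqslant\|X_k[\nu]\|^2+b_\nu^2-\|(PX_k)[\nu]\|^2.$$

Every increment is thus at most $b_\nu^2\leqslant2pa_\nu^2$, which proves the first bound. For $k\geqslant1$, (4) gives $PX_k=PM-PG_{k-1}$, and the lines of $G_{k-1}$ have norm at most $\lambda_{k-1}$. So $\|(PX_k)[\nu]\|^2\geqslant b_\nu^2-2b_\nu\lambda_{k-1}$. Every increment after the first is therefore at most $3\sqrt p\,a_\nu\lambda_{k-1}$. $\square$

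We now bound $\Lambda_k$. During the first steps we compare the orbit with the one obtained by replacing $P$ with its mean $pI$.

**Lemma 6.** *Let $1\leqslant m\leqslant1/p$ and $a=\bar a_m$. There is $K_0\leqslant2\ell/p$ such that*

$$\Lambda_{K_0}\leqslant CLa,\qquad\|H_{K_0}\|^2\leqslant CLa^2/p.$$

**Proof.** Put $\epsilon=a/\sqrt p$ and $\tau_k=(1-p)^k\tau$. Let $K_0$ be the first $k$ with $\tau_k\leqslant\epsilon$. Since $\tau\leqslant\sqrt r\,\|M\|\leqslant\sqrt{rn}\,a\leqslant n\epsilon$, we have $K_0\leqslant2\ell/p$. If $K_0=0$, the claim follows from $\|H_0\|\leqslant\tau$. Otherwise $\epsilon\leqslant2\tau_k$ for all $k\leqslant K_0$.

Let $D_k=H_k+(1-p)^kM$. Then $D_0=0$ and, by (4),

$$D_{k+1}+G_k=P^\perp D_k+(1-p)^k(P-pI)M,\qquad\langle G_k,D_{k+1}\rangle\geqslant\lambda_k\tau_{k+1}.$$

As in Lemma 1, the inner product with $2D_{k+1}$ gives

$$\|D_{k+1}\|^2+\|PD_{k+1}\|^2+2\lambda_k\tau_{k+1}\leqslant\|D_k\|^2-\|PD_k\|^2+2|\langle(P-pI)M,D_{k+1}\rangle|. \tag{19}$$

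We bound the terms of (19) by means of $\mathcal E_k=p(\ell\epsilon^2+\ell^{3/2}\epsilon\|D_k\|_*)$.

First, split $M=M^{(m)}+M''$. Here $\|M''\|^2\leqslant ma^2\leqslant\epsilon^2$ and $\|PM''\|^2\leqslant\sum_{\nu\leqslant m}b_\nu^2\leqslant2p\epsilon^2$. Together with (9), this gives

$$\begin{aligned}
2|\langle(P-pI)M,D_k\rangle|&\leqslant C\sqrt\ell\,p\epsilon\|D_k\|_*+3\sqrt p\,\epsilon\|PD_k\|+2p\epsilon\|D_k\|\\
&\leqslant\tfrac1{20}\|PD_k\|^2+C\mathcal E_k.
\end{aligned}$$

Second, for $k\leqslant K_0$ the first bound in (18) gives $\|D_k[\nu]\|^2\leqslant C\ell a_\nu^2$. Hence $\omega_{m'}(D_k)\leqslant C\ell(m+m')a^2$ for all $m'$. Apply Proposition 1 with $m'=1+\lfloor\sqrt\ell\,\|D_k\|_*/(p\epsilon)\rfloor$ to obtain

$$\|PD_k\|^2\geqslant\tfrac34p\big(\|D_k\|^2-\omega_{m'}(D_k)\big)-\frac{C\ell^2}{m'}\|D_k\|_*^2\geqslant\tfrac34p\|D_k\|^2-C\mathcal E_k.$$

Third, (7) applied to $X_k$ gives $\|P_{T^\perp}D_k\|_*\leqslant\tau_k-\langle E,D_k\rangle$. Matrices in $T$ have rank at most $2r$, so $\|D_k\|_*\leqslant\tau_k+3\sqrt r\,\|D_k\|$. For any fixed $C$ and all $k\leqslant K_0$, it follows that

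$$C\mathcal E_k\leqslant\tfrac1{10}p\|D_k\|^2+C'pr\ell^3\epsilon\tau_k.$$

Substituting these three estimates in (19), we get, for $k<K_0$,

$$(1+\tfrac35p)\|D_{k+1}\|^2+2\lambda_k\tau_{k+1}\leqslant(1-\tfrac35p)\|D_k\|^2+Cpr\ell^3\epsilon\tau_{k+1}.$$

Put $u_k=(1+\frac35p)\|D_k\|^2/\tau_k$. Since $p\leqslant1/4$, we have $1-\frac35p\leqslant(1-p)(1+\frac35p)$. Division by $\tau_{k+1}$ therefore gives $u_{k+1}+2\lambda_k\leqslant u_k+Cpr\ell^3\epsilon$. Summing,

$$u_{K_0}+2\sum_{k<K_0}\lambda_k\leqslant CL\epsilon.$$

Thus $\Lambda_{K_0}\leqslant CLa$ and $\|H_{K_0}\|\leqslant\|D_{K_0}\|+\tau_{K_0}\leqslant C\sqrt L\,\epsilon$. $\square$

**Theorem 2.** *Assume (3) and let $X_0=0$. There is an absolute constant $C_*$ such that, with probability at least $1-n^{-2}$, the following hold for every integer $1\leqslant m\leqslant1/p$:*

- *(i) If $k\geqslant2N/m$, then $\|H_k\|^2\leqslant CL(a_1^2+\dots+a_m^2)$.*
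- *(ii) If $k\leqslant3N/m$, then $\|X_k[\nu]\|^2\leqslant2pa_\nu^2+CL\bar a_ma_\nu$ for every line. In particular, $\|H_k[\nu]\|\geqslant a_\nu/4$ whenever $a_\nu\geqslant C_*L\bar a_m$.*
- *(iii) If $a_1\geqslant C_*L\bar a_m$, then $\|H_k\|\geqslant(ca_1/m)\exp(-m^2p^2k/r)$ for all $k\geqslant0$.*

**Proof.** Let $a=\bar a_m$ and $K=\lfloor3N/m\rfloor$, and take $K_0$ from Lemma 6. Note that $K_0\leqslant N/m$. We claim that $\Lambda_K\leqslant Ba$, where $B=C_3L$. The constant $C_3\geqslant1$ is chosen below, and the constants preceding that choice do not depend on it.

By Lemma 6, for large $C_3$ there is a largest $K'\in[K_0,K]$ with $\Lambda_{K'}\leqslant Ba$. For $k\leqslant K'$, (18) gives $\|H_k[\nu]\|^2\leqslant3a_\nu^2+6Baa_\nu$. By the Cauchy–Schwarz inequality, $\omega_{m'}(H_k)\leqslant9Bm'a^2$ for $m\leqslant m'\leqslant1/p$.

Put $h_k=\|H_k\|^2$. By (17), (6) and Lemma 6, there is an absolute constant $C_4$ such that

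$$h_k\leqslant C_4\Big(\frac N{m'}\|PH_k\|^2+Bm'a^2\Big),\qquad h_k\leqslant\frac{C_4Ba^2}p$$

for $K_0\leqslant k\leqslant K'$ and all such $m'$. If $h_k\geqslant2C_4Bma^2$, then $m'=\lfloor h_k/(2C_4Ba^2)\rfloor$ is admissible, and (6) gives

$$h_{k+1}\leqslant h_k-\|PH_k\|^2\leqslant h_k-\frac{h_k^2}{8C_4^2NBa^2}.$$

At each such step $1/h_k$ increases by at least $1/(8C_4^2NBa^2)$. So $h_{K_0+j}\leqslant CBa^2\max(m,N/j)$ for $1\leqslant j\leqslant K'-K_0$. We have $j\leqslant3N/m$, and also $h_{K_0}\leqslant C_4NBa^2p$ because $Np^2\geqslant1$. Consequently,

$$h_{K_0+j}\leqslant\frac{CNBa^2}{j+1/p},\qquad0\leqslant j\leqslant K'-K_0. \tag{20}$$

Next we convert (20) into a bound on the thresholds. Sum (5) over $j$ steps with $Y=(1-u/\tau)M$, where $0<u\leqslant\tau$. Since $\|Y-M\|\leqslant u$ and $\|P(Y-M)\|^2\leqslant2pu^2$, we get

$$2u\sum_{i=k}^{k+j-1}\lambda_i\leqslant2\|H_k\|^2+2(1+pj)u^2.$$

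Choose $u=\|H_k\|/\sqrt{1+pj}\leqslant\tau$, or let $u\to0$ if $H_k=0$. Then

$$\sum_{i=k}^{k+j-1}\lambda_i\leqslant2\sqrt{1+pj}\,\|H_k\|. \tag{21}$$

Cover $[K_0,K']$ by consecutive blocks of lengths $2^i\lceil1/p\rceil$, $i=0,1,\dots$, each starting in this interval. There are at most $C\ell$ blocks. By (20) and (21), each adds at most $Cp\sqrt{NB}\,a=C\ell\sqrt{rB}\,a$ to the accumulated threshold. Hence

$$\Lambda_{K'+1}\leqslant CLa+C\sqrt{BL}\,a\leqslant Ba,$$

provided that $C_3$ is large enough. By maximality, $K'=K$, and the claim is proved.

(i) Apply (20) at $K_0+j=\lceil2N/m\rceil$, where $j\geqslant N/m$, and use the monotonicity of $h_k$.

(ii) The first assertion follows from the claim and (18). If $a_\nu\geqslant C_*L\bar a_m$ with $C_*$ large, it gives $\|X_k[\nu]\|^2\leqslant(\frac12+\frac1{16})a_\nu^2=(\frac34a_\nu)^2$.

(iii) The interval $[2N/m,3N/m]$ contains at least $N/(2m)$ integers. Summing (6) over them and using (i), we obtain, for every $m\leqslant1/p$,

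$$\|PH_K\|^2\leqslant CLm\,\omega_m(M)/N. \tag{22}$$

If $a_1\geqslant C_*L\bar a_m$, then $\|H_k\|\geqslant a_1/4$ for $k\leqslant K$ by (ii). For large $C_*$, (22) then gives $R_K\leqslant m^2p^2/(2r)\leqslant1/2$. Lemma 4 and Theorem 1(i) yield the bound for $k\geqslant K$. $\square$

**Corollary 1.** *Under the assumptions of Theorem 2 and with the same probability,*

$$\|X_k-M\|\leqslant\frac{Cr\ell^3a_1}{p\sqrt k}\qquad\text{for}\quad\frac{4r\ell^2}p\leqslant k\leqslant\frac{r\ell^2}{p^2}.$$

**Proof.** Apply Theorem 2(i) with $m=\lceil2N/k\rceil\leqslant3N/k\leqslant1/p$. $\square$

## 6. Sharp rates

In this section we apply Theorem 2 to two classes of matrices for which the upper and lower bounds meet.

### 6.1. Matrices with a dominant row or column

Here the iterates first approach the matrix $M$ with its heaviest line erased. They then restore that line at the worst rate allowed by Theorem 1.

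**Theorem 3.** *Consider a sequence of problems with $n\to\infty$ such that*

$$\frac p{\varrho\log^2n}\to\infty,\qquad L^3\max\Big(p,\frac{a_2}{a_1}\Big)\to0,\qquad2\sqrt p\,a_1\leqslant\sigma_r(M).$$

*There are numbers $\eta=\eta_n\to0$ such that, for large $n$ and with probability at least $1-n^{-2}$, the iterates (2) with $X_0=0$ satisfy*

$$\begin{aligned}
\|X_k-M\|&\geqslant(1-\eta)\,a_1e^{-(1+\eta)p^2k/r}&&\text{for all }k\geqslant0,\\
\|X_k-M\|&\leqslant(1+\eta)\,a_1e^{-(1-\eta)p^2k/r}&&\text{for all }k\geqslant\eta r/p^2.
\end{aligned}$$

*In particular, uniformly in $0<\varepsilon\leqslant1/2$, the first $k$ with $\|X_k-M\|\leqslant\varepsilon a_1$ equals $(1+o(1))\,rp^{-2}\log(1/\varepsilon)$.*

Since $a_1\leqslant\sqrt\varrho\,\sigma_1(M)$, the third hypothesis holds whenever $\sigma_1(M)/\sigma_r(M)\leqslant1/p$.

**Proof.** We may assume that line $1$ is row $i$. Let $M_1$ and $Y_1$ be the matrices from the proof of Theorem 1 with $t=1$. Put

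$$\gamma=\big(L^3\max(p,a_2/a_1)\big)^{-1/3}\to\infty,\qquad m=\lceil\gamma L^2\rceil,\qquad m'=\lceil\gamma^2L^3\rceil.$$

For large $n$, both $m$ and $m'$ are at most $1/p$. Also $\omega_m(M)\leqslant2a_1^2$, so $L\bar a_m=o(a_1)$.

Let $K=\lfloor3N/m\rfloor=o(r/p^2)$ and $H=H_K$. Theorem 2 and (22) give

$$\|H\|^2\leqslant CLa_1^2,\qquad\|PH\|^2\leqslant\frac{CLma_1^2}N,\qquad\|X_K[1]\|=o(a_1),$$

as well as $\|H[\nu]\|^2\leqslant Ca_1a_2$ for $\nu\geqslant2$.

Let $H'=(I-e_ie_i^T)H$. Then $\omega_{m'}(H')\leqslant Cm'a_1a_2\leqslant Ca_1^2/\gamma$. Moreover,

$$\|P_{T^\perp}(e_ie_i^TH)\|_*\leqslant\|e_i^TH(I-VV^T)\|\leqslant\|P_{T^\perp}H\|_*+\sqrt\varrho\,\|H\|.$$

By (10), $\|P_{T^\perp}H'\|_*\leqslant C\sqrt{r/p}\,\|PH\|+\sqrt\varrho\,\|H\|$. Proposition 2, applied to $H'$ and $m'$, now yields

$$\|H'\|^2\leqslant C\Big(\frac N{m'}\|PH\|^2+\frac{\varrho\ell^2}{pm'}\|H\|^2+\frac{a_1^2}\gamma\Big)\leqslant Ca_1^2\Big(\frac{Lm}{m'}+\frac1\gamma\Big)=o(a_1^2).$$

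Since $X_K-M_1=H'+e_ie_i^TX_K$, we have $\|X_K-M_1\|=o(a_1)$. By (11), there is a deterministic $\zeta\to0$, which we may take at least $p$, such that $\|X_K-Y_1\|\leqslant\zeta a_1$.

Let $j=\lceil\zeta r/p^2\rceil$ and $K_1=K+j=o(r/p^2)$. Sum (5) with $Y=Y_1\in\mathcal C$ from $K$ to $K_1-1$. By (6) and (11),

$$\|X_{K_1}-Y_1\|^2+j\|PH_{K_1}\|^2\leqslant\zeta^2a_1^2+j(1+\delta)^2\frac{p^2}ra_1^2.$$

The right-hand side is $o(a_1^2)$, so $\|H_{K_1}\|=(1+o(1))a_1$. Division by $j$ then gives $R_{K_1}\leqslant(1+o(1))p^2/r$.

By Theorem 1(ii), $\kappa=(1+o(1))p^2/r$. For $k\geqslant K_1$, Lemma 4 gives the lower bound, and Theorem 1(i), started at $X_{K_1}$, gives the upper bound. For $k<K_1$, the lower bound follows from $\|H_k\|\geqslant\|H_{K_1}\|$. $\square$

**Example.** Take the all-ones matrix and multiply its first row by $\log^{13}n$. Then $r=1$, $\mu\leqslant\log^{26}n$, $a_1=\sqrt n\log^{13}n$ and $a_2\sim\sqrt n$. Theorem 3 applies whenever

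$$n^{-1}\log^{29}n\leqslant p\leqslant\log^{-13}n.$$

At the lower end of this range, $n^{1+o(1)}$ entries make $M$ the unique solution of (1). Nevertheless, the CQ method needs $n^{2-o(1)}$ iterations to bring the error below half the norm of the first row.

### 6.2. Matrices with power-law row and column norms

A single exceptional line is not needed for slow convergence. The following result covers, for instance, the rank-one matrix $M_{ij}=i^{-\beta}$, for which $\varrho$ is of order $n^{2\beta-1}$.

**Corollary 2.** *Fix $r$, $\beta\in(0,1/2)$ and $c_1,c_2>0$. There is a constant $s$, depending only on these numbers, with the following property. Suppose that $n$ is large, (3) holds, $p\leqslant\ell^{-s}$, and*

$$c_1\leqslant\nu^\beta a_\nu/a_1\leqslant c_2\qquad\text{for }1\leqslant\nu\leqslant1/p.$$

*Then, with probability at least $1-n^{-2}$, the iterates from $X_0=0$ satisfy*

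$$\ell^{-s}\leqslant\frac{\|X_k-M\|}{a_1(p^2k)^{\beta-1/2}}\leqslant\ell^s\qquad\text{for}\quad\frac{\ell^s}p\leqslant k\leqslant\frac{\ell^{-s}}{p^2},$$

*and $\|X_k-M\|\geqslant\ell^{-s}a_1\exp(-\ell^sp^2k)$ for all $k\geqslant0$.*

**Proof.** In this proof, constants may depend on the fixed parameters. For $m\leqslant1/p$, the quantity $\omega_m(M)$ is comparable to $a_1^2m^{1-2\beta}$. Hence $a_\nu\geqslant C_*L\bar a_m$ for all $\nu\leqslant m_*:=\lfloor cL^{-1/\beta}m\rfloor$.

For $k$ in the stated range, take $m=\lceil2N/k\rceil$. If $s$ is large, then $m\leqslant1/p$, $2N/m\leqslant k\leqslant3N/m$ and $m_*\geqslant1$. Each entry lies in two lines, so parts (i) and (ii) of Theorem 2 give

$$\tfrac1{32}\,\omega_{m_*}(M)\leqslant\|H_k\|^2\leqslant CL\,\omega_m(M).$$

Both $m$ and $m_*$ equal $1/(p^2k)$ up to powers of $\ell$, which proves the first assertion. The second is Theorem 2(iii) with $m=\lceil CL^{1/\beta}\rceil$. $\square$

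Since $\beta$ may be arbitrarily small, the exponent $1/2$ of $p^2k$ in Corollary 1 is the best possible.

**Remark.** Our lower bounds for the orbit from zero require lines of substantially different norms. They do not cover products of Gaussian factors, and we do not know whether the slow rate eventually appears for such matrices. The powers of $\log n$ have not been optimized, so the lower bounds are meaningful only for very large $n$.
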